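# Trading Integer Variables for Chvátal Rank

Claude

*Autonomous unpublished manuscript*

Cornuéjols and Patil showed that binarization makes the Chvátal rank polynomial in the input size. For a polytope in $[-u,u]^n$, this costs about $n\log u$ new integer variables. We study what can be achieved with only $k$ new integer variables. We give a polytope with $O(n)$ constraints such that every linear formulation with $s\le 2^{n^{1/7}}$ inequalities needs at least $u^{(1-o(1))n/(n+k)}/(8sn)$ rounds to produce the integer hull. The formulation may be tailored to the polytope and may have any number of continuous variables. Conversely, when $\log u\ge n^2$, explicit encodings attain the exponent $(1+o(1))n/(n+k)$ for every rational polytope in the box. For $\log^2 n\le\log u\le n^{O(1)}$, we conclude that a compact formulation of polynomial rank requires $\Theta(n\log u/\log n)$ new integer variables in the worst case.

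*Key words:* Chvátal rank, extended formulation, binarization, lower bounds

---

## 1. Introduction

The *Chvátal closure* of a rational polytope $P\subset\mathbb R^n$ is obtained by imposing $cx\le\lfloor\beta\rfloor$ for every valid inequality $cx\le\beta$ with $c\in\mathbb Z^n$. Finitely many rounds of this operation yield the integer hull $P_I$, and the number needed is the *Chvátal rank* (Chvátal 1973). The rank can be exponential in the input size, already for a triangle. In the 0-1 cube it is polynomial (Bockmayr et al. 1999, Eisenbrand and Schulz 2003), and in fact $O(n^2)$ (Del Pia 2026). Cornuéjols and Patil (2024) used binary expansions of the variables to show that every rational polyhedron has a compact extended formulation of polynomial rank. Split cuts need no such help: the split rank of a pure integer program is always polynomial in the input size (Bhardwaj and Narayanan 2026).

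Binarization has a price. If $P\subseteq[-u,u]^n$, the number of integer variables grows from $n$ to about $n\log u$, and this number governs the running time of algorithms for integer programming. Binarization also ignores the constraints of $P$. One might hope that a formulation designed for $P$, with well-chosen valid inequalities and continuous variables, could achieve polynomial rank with few new integer variables, or none.

We show that this is impossible, and we determine the exponent in the trade-off. We count the rounds needed until the closure of a formulation projects onto $P_I$.

- There is an explicit polytope in $[-u,u]^n$ with $O(n)$ constraints for which every formulation with $k$ new integer variables and $s\le 2^{n^{1/7}}$ inequalities needs at least
$$\frac{1}{8sn}\,u^{(1-o(1))\,n/(n+k)}$$
rounds (Theorem 2).
- If $\log u\ge n^2$, every rational polytope in $[-u,u]^n$ has a formulation with $k$ new integer variables and $2(n+k)$ new inequalities that needs at most
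$$(n+k)^{O(1)}\,(\log u)\;u^{(1+o(1))\,n/(n+k)}$$
rounds (Theorem 3 and Corollary 1).

Here $o(1)$ refers to $n\to\infty$, and logarithms are in base 2. The encodings in the upper bound do not depend on $P$. In this range, therefore, knowing $P$ does not improve the worst-case exponent by more than a factor $1+o(1)$. For $\log^2n\le\log u\le n^{O(1)}$, it also follows that binarization uses only $O(\log n)$ times more integer variables than are needed for polynomial size and rank, and that this factor can be saved.

The lower bound is our main result. We know of no earlier exponential lower bound on the Chvátal rank that holds for all compact formulations, even when $k=0$. Hildebrand et al. (2017) and Cevallos et al. (2018) bound the number of integer variables needed for a small mixed-integer formulation to *exist*. Our question is different: the integer hull in our example can be described with only $O(\sqrt n)$ integrality constraints.

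The idea of the proof is that too few integer variables force a formulation to contain a long segment in an integral direction. Too few inequalities then allow a shortened copy of this segment to be attached to a face of the integer hull, pointing outward. Each round removes at most one step from such a segment.

Section 2 gives the definitions and a motivating example. Section 3 proves the lower bound. Section 4 contains two lemmas on integer-free polytopes, which are used for the upper bound in Section 5.

## 2. Formulations and a Motivating Example

Consider a polyhedron $Q\subseteq\mathbb R^n\times\mathbb R^k\times\mathbb R^m$ with points $z=(x,w,y)$. A point of $Q$ is *feasible* if $x$ and $w$ are integral. We call $Q$ a *formulation* of $P$ if its feasible points project onto $P\cap\mathbb Z^n$. It has $k$ *auxiliary integer variables*. Its *size* is the number of inequalities describing it. Equations are not counted, the coefficients may be any real numbers, and $m$ is unrestricted. If moreover $\operatorname{proj}_xQ=P$, we call $Q$ an *extended formulation*. Our lower bound does not require this.

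For a convex set $K$ in the same space, let $K'$ consist of the points of $K$ that satisfy $c\cdot(x,w)\le\lfloor\beta\rfloor$ whenever $c\in\mathbb Z^{n+k}$ and $c\cdot(x,w)\le\beta$ is valid for $K$. This is the usual closure when $m=0$, and the projected closure of Bonami et al. (2008) otherwise. Write $K^{(r)}$ for the $r$th iterate.

Following Dash et al. (2018), we compare formulations after projection. The *projected rank* of $Q$ is the least $r$ with $\operatorname{proj}_xQ^{(r)}=P_I$, or infinity if there is none. When $Q$ is rational and $m=0$, it is at most the Chvátal rank of $Q$.

We will use a special case of a lemma of Chvátal et al. (1989); see also Conforti et al. (2015, Lemma 5). We include the proof because we allow continuous variables.

**Lemma 1.** *Let $\bar z$ be a convex combination of feasible points of $Q$, and let $v$ be a vector whose $(x,w)$-part is integral. If $\bar z+\lambda v\in Q$, then $\bar z+(\lambda-r)v\in Q^{(r)}$ for every integer $r$ with $0\le r\le\lambda$.*

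*Proof.* Assume the claim for $r$, where $r+1\le\lambda$, and put $\hat z=\bar z+(\lambda-r-1)v$. Feasible points survive every round, so $\bar z\in Q^{(r)}$. By convexity $\hat z\in Q^{(r)}$.

Let $cz\le\beta$ be valid for $Q^{(r)}$, where $c$ is integral and vanishes on $y$. Then $cv$ is an integer. If $cv\ge1$, then $c\hat z\le\beta-1\le\lfloor\beta\rfloor$. If $cv\le0$, then $c\hat z\le c\bar z\le\lfloor\beta\rfloor$. □

As an example, encode one variable $0\le x_2\le u$ using $k$ auxiliary integer variables. That is, fix a polyhedron $E\subseteq\mathbb R^{1+k}$ that contains, for each $j=0,\dots,u$, an integer point $e(j)$ with first coordinate $j$. Let $T=\lfloor u^{1/(k+1)}\rfloor$. Since $u+1>T^{k+1}$, there are $i<j$ with $e(i)\equiv e(j)\pmod T$. This pigeonhole argument for finding long lattice segments goes back to Rabinowitz (1989).

Now take a translate of Chvátal's triangle, together with its encoding:
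$$P=\operatorname{conv}\{(0,i),(1,i),(\tfrac12,j)\},\qquad Q=\{(x,w):x\in P,\ (x_2,w)\in E\}.$$
Apply Lemma 1 with $\bar z=(\frac12,e(i))$, $v=(0,(e(j)-e(i))/T)$ and $\lambda=T$. It shows that $Q$ has projected rank at least $T$.

This argument chooses the triangle after the encoding. For a given triangle, one could simply add the inequality $x_2\le i$. To rule out tailored formulations, we need a single polytope that has too many such obstacles for a small formulation to remove them all.

## 3. A Lower Bound for Every Formulation

Fix integers $n\ge7$ and $u\ge4$. Let $p$ be the largest integer with $\binom{p+1}2+5p+1\le n$. Then
$$p\le\sqrt{2n}\qquad\text{and}\qquad n\le\binom{p+1}2+6p+6.\tag{1}$$
Put $V=\{-2,-1,0,1,2\}$ and $\tau=\lfloor u/4\rfloor$. Our variables are a scalar $t$, a symmetric $p\times p$ matrix $Y$, and $\xi_{i\alpha}$ for $1\le i\le p$ and $\alpha\in V$. We add variables fixed at zero to bring the total to $n$.

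Let $P_{n,u}\subseteq[-u,u]^n$ be defined by
$$\begin{aligned}
&\textstyle\sum_{\alpha\in V}\xi_{i\alpha}=1,\quad \xi_{i\alpha}\ge0,\quad 0\le t\le\tau,\quad |Y_{ij}|\le u,\\
&|Y_{ij}-\alpha\beta t|\le 2u\,(2-\xi_{i\alpha}-\xi_{j\beta})\qquad(i\le j,\ \ \alpha,\beta\in V).
\end{aligned}$$
This system has $O(n)$ constraints, with integer data of magnitude $O(u)$.

An integral $\xi$ selects a vector $g\in V^p$ through $\xi_{i,g_i}=1$, and the constraints then force
$$Y=t\,gg^{\mathsf T}.$$
Conversely, each $g\in V^p$ and $t\in\{0,\dots,\tau\}$ give an integer point of $P_{n,u}$. Consequently the inequalities
$$a^{\mathsf T}Ya\ge0\qquad(a\in\{-1,1\}^p)\tag{2}$$
are valid for the integer hull. Inequality (2) is tight whenever $a\cdot g=0$.

We will compare the slacks of a formulation on the faces defined by (2). This viewpoint comes from Yannakakis (1991), and squares of affine functions were used in this way by Fiorini et al. (2015). We also need the hypercontractive inequality, in the following form. The *density* of a subset of $\{-1,1\}^p$ is its cardinality divided by $2^p$.

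**Theorem 1 (Bonami (1970); see O'Donnell (2014), Section 10.1).** *Let $(a_i,a_i')$, $i=1,\dots,p$, be independent pairs of uniform signs with $\mathbb E[a_ia_i']=\rho$. If $A\subseteq\{-1,1\}^p$ has density $\delta$, then*
$$\Pr[a\in A\text{ and }a'\in A]\le\delta^{2/(1+|\rho|)}.$$

For negative $\rho$, this is the usual two-set inequality applied to $A$ and $-A$.

The next lemma says that many moderately dense sets can all be met by one subspace of small dimension. It is similar in spirit to the sampling theorem for random subspaces of Klartag and Regev (2011).

**Lemma 2.** *Let $A_1,\dots,A_s\subseteq\{-1,1\}^p$ each have density at least $1/(4s)$. There is a matrix $H$ with entries in $\{0,\pm1\}$ and at most $32\ln^3(4s)$ rows whose row space meets every $A_j$.*

*Proof.* Let $\gamma=\ln(4s)>1$ and $\kappa=\lceil\gamma^2\rceil$. Choose $b\in\{-1,1\}^p$ and a map $\pi:\{1,\dots,p\}\to\{1,\dots,\kappa\}$ uniformly and independently. For $\zeta\in\{-1,1\}^\kappa$, define a sign vector $a^\zeta$ by
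$$a_i^\zeta=b_i\zeta_{\pi(i)}.$$
All these vectors lie in the span of the $\kappa$ vectors obtained by restricting $b$ to one of the sets $\pi^{-1}(l)$.

Fix $j$. Let $\delta\ge e^{-\gamma}$ be the density of $A_j$, and let $X$ be the fraction of vectors $\zeta$ with $a^\zeta\in A_j$. Then $\mathbb EX=\delta$.

For fixed $\zeta$ and $\zeta'$, the pair $(a^\zeta,a^{\zeta'})$ satisfies the hypothesis of Theorem 1 with $\rho=\zeta\cdot\zeta'/\kappa$. Both vectors therefore lie in $A_j$ with probability at most $\delta^{2-2|\rho|}\le\delta^2e^{2\gamma|\rho|}$. When $\zeta$ and $\zeta'$ are independent and uniform, $\rho$ is the average of $\kappa$ independent signs. Hence
$$\mathbb EX^2\le2\delta^2\cosh(2\gamma/\kappa)^\kappa\le2\delta^2e^{2\gamma^2/\kappa}<15\,\delta^2 .$$
By the Cauchy–Schwarz inequality, $X>0$ with probability at least $1/15$.

Repeat the construction independently $\lceil15\gamma\rceil$ times, and take all the spanning vectors as the rows of $H$. Its row space misses a given $A_j$ with probability at most $e^{-\gamma}=1/(4s)$. So with positive probability it meets them all. The number of rows is $\lceil\gamma^2\rceil\lceil15\gamma\rceil\le32\gamma^3$. □

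We also use a standard counting argument in the style of Siegel's lemma.

**Lemma 3.** *The kernel of a matrix $H\in\{0,\pm1\}^{\eta\times p}$ contains at least $p-\eta\log(p+1)$ linearly independent vectors from $\{0,\pm1\}^p$.*

*Proof.* Let $d$ be the dimension of the span of all such kernel vectors. Choose $d$ coordinates such that a vector in this span that vanishes on them is zero. Consider the $2^{p-d}$ binary vectors supported on the other coordinates. Their images under $H$ are distinct, since otherwise a difference of two of them would contradict this choice. Each coordinate of the image takes at most $p+1$ values. Thus $2^{p-d}\le(p+1)^\eta$. □

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $n\ge7$ and $u\ge4$, and let $Q$ be a formulation of $P_{n,u}$ of size $s\ge1$ with $k$ auxiliary integer variables. If*
$$\varepsilon:=\frac{C\log^3(4s)\log n}{\sqrt n}<1,$$
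*then the projected rank of $Q$ is at least*
$$\frac{1}{8sn}\,u^{(1-\varepsilon)n/(n+k)}.$$
*In fact, one of the inequalities (2) needs at least this many rounds.*

*Proof.* Write the inequalities of $Q$ as $\sigma_j(z):=\beta_j-c^jz\ge0$ for $j=1,\dots,s$. For each $g\in V^p$ and $t\in\{0,\dots,\tau\}$, choose a feasible point $z(g,t)$ of $Q$ above the corresponding integer point of $P_{n,u}$.

*Step 1: a subspace on which all slacks are small.* For $a\in\{-1,1\}^p$, let
$$Z_a=\{z(g,t):a\cdot g=0\},\qquad M_j(a)=\max_{z\in Z_a}\sigma_j(z).$$
The set $Z_a$ is nonempty, since $g=0$ is allowed. Let $\theta_j$ be the smallest number such that
$$A_j=\{a:M_j(a)\le\theta_j\}$$
has density at least $1/(4s)$. For a uniformly random $a$, the minimality of $\theta_j$ gives
$$\Pr[M_j(a)<\theta_j]<\frac1{4s}.\tag{3}$$

Apply Lemma 2 to the sets $A_j$, and let $H$ be the resulting matrix. If $Hg=0$, then for each $j$ the vector $g$ is orthogonal to some member of $A_j$. Therefore
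$$0\le\sigma_j(z(g,t))\le\theta_j\qquad\text{for all }j,\text{ all }t,\text{ and all }g\in V^p\cap\ker H.\tag{4}$$

*Step 2: many independent directions.* By Lemma 3, $\ker H$ contains linearly independent vectors $f^1,\dots,f^d\in\{0,\pm1\}^p$, where
$$p-d\le32\ln^3(4s)\log(p+1).$$
List the $D=\binom{d+1}2$ vectors $f^i+f^j$, $i\le j$, as $g^1,\dots,g^D$. They belong to $V^p\cap\ker H$.

The $D$ matrices $g^l(g^l)^{\mathsf T}$ span the same space as the $D$ linearly independent matrices $f^i(f^j)^{\mathsf T}+f^j(f^i)^{\mathsf T}$, $i\le j$. Hence they are linearly independent too. By (1),
$$0\le n-D\le6p+6+p(p-d)\le\varepsilon n$$
for a sufficiently large $C$. In particular $D\ge(1-\varepsilon)n>0$.

*Step 3: an integral direction along which all slacks change slowly.* Let
$$T=\big\lfloor(u/4)^{D/(n+k)}\big\rfloor .$$
Then $T\ge1$ and $T\ge u^{D/(n+k)}/8$. For $\mathbf t\in\{0,\dots,\tau\}^D$, put
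$$S(\mathbf t)=\sum_{l=1}^Dz(g^l,t_l).$$
There are $(\tau+1)^D>(u/4)^D\ge T^{n+k}$ choices of $\mathbf t$. So for some $\mathbf t\ne\mathbf t'$, the $(x,w)$-parts of $S(\mathbf t)$ and $S(\mathbf t')$ are congruent modulo $T$. The vector
$$v=\frac{S(\mathbf t)-S(\mathbf t')}{T}$$
has an integral $(x,w)$-part. It is a linear combination of differences of points of $Q$, so moving along $v$ preserves the equations of $Q$. By (4),
$$|c^jv|\le\frac{D\theta_j}{T}\qquad(j=1,\dots,s).\tag{5}$$

The $Y$-part of $v$ is
$$W=\frac1T\sum_{l=1}^D(t_l-t_l')\,g^l(g^l)^{\mathsf T},$$
which is nonzero by Step 2. The row space of $H$ contains a sign vector, and $W$ annihilates that vector. Hence $W$ is not diagonal.

*Step 4: a face at which this direction leaves the integer hull.* Choose $i\ne i'$ with $W_{ii'}\ne0$. However the other coordinates of $a$ are fixed, $a^{\mathsf T}Wa$ is nonzero for at least one of the four choices of $(a_i,a_{i'})$. Thus $\Pr[a^{\mathsf T}Wa\ne0]\ge1/4$. By (3) and a union bound, there is a sign vector $a$ such that
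$$a^{\mathsf T}Wa\ne0\qquad\text{and}\qquad M_j(a)\ge\theta_j\quad\text{for all }j.$$
Replacing $v$ by $-v$ if necessary, we may assume that $a^{\mathsf T}Wa<0$.

For each $j$, choose a point of $Z_a$ that maximizes $\sigma_j$, and let $\bar z$ be the average of these $s$ points. All slacks are nonnegative on $Z_a$, so $\sigma_j(\bar z)\ge\theta_j/s$ for every $j$. Together with (5), this gives
$$\bar z+\lambda v\in Q\qquad\text{for }\lambda=\frac{T}{sD}.$$

Inequality (2) for this $a$ is tight at $\bar z$. For each integer $r$ with $0\le r<\lambda$, the point $\bar z+(\lambda-r)v$ therefore violates it. By Lemma 1, this point lies in $Q^{(r)}$. So the number of rounds needed is at least
$$\lambda\ge\frac{u^{D/(n+k)}}{8sD}\ge\frac{u^{(1-\varepsilon)n/(n+k)}}{8sn}.\qquad\square$$

If $s\le2^{n^{1/7}}$, then $\varepsilon=O(n^{-1/14}\log n)=o(1)$. Some restriction on $s$ is unavoidable. The integer hull of $P_{n,u}$ has at most $2\cdot5^p$ vertices, so it has a formulation of size $2^{O(\sqrt n)}$ with $k=0$ and projected rank zero.

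An inequality derived by $r$ successive Chvátal cuts is valid after $r$ rounds, so Theorem 2 also bounds the length of cutting-plane proofs. In contrast, fixing the binary variables $\xi$ leaves an integral segment or the empty set. By sequential convexification (Balas 1979), $P_{n,u}$ therefore has split rank at most $5p=O(\sqrt n)$, whatever the value of $u$.

## 4. The Chvátal Rank of Integer-Free Polytopes

From now on, all variables are integer variables and all polytopes are rational. An affine map is *integral* if its coefficients, including the constant terms, are integers. We use two standard properties of the closure.

- **(P1)** If $\phi$ is an integral affine map and $\phi(K)\subseteq L$, then $\phi(K^{(r)})\subseteq L^{(r)}$. In particular, the closure is monotone and is invariant under unimodular changes of variables.
- **(P2)** Let $f$ be an integral affine function and $F$ an integer, with $f\le F$ on a polytope $K$. If $(K\cap\{f=F\})^{(r)}=\emptyset$, then $f\le F-1$ on $K^{(r+1)}$.

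Property (P1) follows by pulling back cuts. For (P2), recall that taking the closure commutes with passing to a face (Schrijver 1986, p. 340). Hence $f<F$ on the compact set $K^{(r)}$, and one more round gives the claim.

Three known results will also be needed.

- An integer-free polytope in $\mathbb R^n$ is empty after $n^{3n}$ rounds (Cook et al. 1987).
- An integer-free polytope in $[0,1]^N$ is empty after $N$ rounds (Bockmayr et al. 1999, Lemma 3).
- There is a constant $c_0$ such that every integer-free compact convex set in $\mathbb R^d$ has width at most $c_0d^2$ in some primitive integer direction (Kannan and Lovász 1988).

Let $\mu=O(\log n)$ be the least positive integer with $2^\mu>c_0n^2$. The first lemma shows that exposing the last $\mu$ binary digits of each variable suffices to prove infeasibility quickly.

**Lemma 4.** *Let $K\subset\mathbb R^n$ be an integer-free polytope. Then*
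$$R=\Big\{(q,z^0,\dots,z^{\mu-1})\in\mathbb R^n\times[0,1]^{n\mu}:\ 2^\mu q+\sum_{t=0}^{\mu-1}2^tz^t\in K\Big\}$$
*is empty after $n+n\mu$ rounds.*

*Proof.* We first claim that, for $d\le n$, a polytope in $\mathbb R^d$ containing no point of $2^{-\mu}\mathbb Z^d$ is empty after $d$ rounds. This is clear for $d=0$. For $d\ge1$, the polytope has width less than 1 in some primitive integer direction $c$. After one round it is empty or lies in a hyperplane $cq=\beta$ with $\beta\in\mathbb Z$. A unimodular affine map takes this hyperplane to $\mathbb R^{d-1}\times\{0\}$ and preserves $2^{-\mu}\mathbb Z^d$. The claim follows by induction.

Fixing all coordinates of $z$ to binary values leaves a polytope in the variables $q$ with no point of $2^{-\mu}\mathbb Z^n$. By the claim, it is empty after $n$ rounds.

Now consider a face of $R$ on which all but $j$ coordinates of $z$ are fixed to binary values. We show by induction on $j$ that it is empty after $n+j$ rounds. If $j\ge1$, choose an unfixed coordinate $z_i^t$. The two subfaces on which it equals 0 or 1 are empty after $n+j-1$ rounds. By (P2), both $z_i^t\ge1$ and $z_i^t\le0$ hold after $n+j$ rounds. Taking $j=n\mu$ proves the lemma. □

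The second lemma is needed only to bound the full Chvátal rank of our formulations. An earlier rank bound for polytopes in a box, due to Li, is discussed by Conforti et al. (2015).

**Lemma 5.** *For an integer $B\ge1$, an integer-free polytope $K\subseteq[0,B]^N$ is empty after $(N+1)(NB^2+1)$ rounds.*

*Proof.* For $a\in\mathbb Z^N$, consider the integral affine function
$$f_a(z)=\sum_{i=1}^N\Big(a_iz_i-\frac{a_i(a_i+1)}2\Big).$$
Each summand is at most $(z_i-\frac12)^2/2$, so $f_a\le NB^2$ on $K$.

Suppose that $F$ is an integer and that $f_a\le F$ on $K^{(r)}$ for all $a$. Let $z\in K^{(r)}$ satisfy $f_a(z)=F$. Changing $a_i$ by $\pm1$ shows that $a_i\le z_i\le a_i+1$. Thus the face $K^{(r)}\cap\{f_a=F\}$ lies in an integer translate of the unit cube, and it is empty after $N$ rounds. By (P2), $f_a\le F-1$ on $K^{(r+N+1)}$ for all $a$.

After $NB^2+1$ such phases we obtain $0=f_0\le-1$. □

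## 5. A Matching Upper Bound

We first spread the $nb$ bits of $n$ integers almost evenly over $n+k$ variables. When $n$ divides $k$, ordinary digit expansions do this. The next lemma works for every $k$.

**Lemma 6.** *Let $n,b\ge1$ and $k\ge0$ be integers, and let $\ell=\lceil nb/(n+k)\rceil+1$. There is a unimodular matrix $U$ of order $n+k$, with encoding size polynomial in $n$, $k$ and $b$, such that every integral $x\in[0,2^b)^n$ has some $w\in\mathbb Z^k$ with $U(x,w)\in[0,2^\ell)^{n+k}$.*

*Proof.* We describe a step that adds one variable. Take integer variables $v_1,\dots,v_\nu$ with $0\le v_i<2^{b_i}$, ordered so that $\ell<b_1\le\dots\le b_\nu$. Take positive integers $d_1,\dots,d_\nu$ whose sum $d$ is at most $\ell$. Introduce an integer variable $\omega$ and define
$$e_\nu=\omega,\qquad e_{i-1}=2^{d_i}e_i-v_i\quad(i=\nu,\dots,1).$$
The map $(v,\omega)\mapsto(e_0,\dots,e_\nu)$ is unimodular.

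The coefficient of $\omega$ in $e_0$ is $2^d$. For any given $v$, we can therefore choose $\omega$ so that $0\le e_0<2^d\le2^\ell$. Since $e_i=(v_i+e_{i-1})/2^{d_i}$, induction on $i$ gives
$$0\le e_i<2^{b_i-d_i+1}\le2^{b_i}\qquad(i=1,\dots,\nu).$$
So the step replaces each bit length $b_i$ by $b_i-d_i+1$, and it creates one variable of bit length $\ell$.

Define the *excess* of a variable of bit length $b'$ to be $b'-\ell+1$ if $b'>\ell$, and zero otherwise. In each step, let $d$ be the smaller of $\ell$ and the total excess. Distribute $d$ greedily, so that each $d_i$ equals the excess of $v_i$, except for at most one $d_i$ that is smaller. The total excess then becomes zero or drops by at least $\ell-1$.

If $b\le\ell$, the initial excess is zero. Otherwise it equals $n(b-\ell+1)$, which is at most $k(\ell-1)$ by the choice of $\ell$. Hence $k$ steps suffice. Any unused auxiliary variables are appended unchanged and take the value zero. The matrix $U$ is a product of at most $k$ matrices with entries of absolute value at most $2^\ell$, so its encoding size is polynomial. □

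The next lemma turns a proof of infeasibility into a derivation of an inequality. It combines the level-by-level argument of Chvátal et al. (1989) with coefficient scaling, as in Bockmayr et al. (1999) and Eisenbrand and Schulz (2003).

**Lemma 7.** *Let $Q\subseteq[0,B]^N$ be a polytope, with $B$ a positive integer. Let $h$ be an integral affine function with $h\le2^J$ on $Q$, where $J\ge0$ is an integer. If $Q\cap\{h\ge1\}$ is empty after $r_0$ rounds, then $h\le0$ holds after*
$$2(NB+1)(r_0+1)(J+1)$$
*rounds applied to $Q$.*

*Proof.* Put $G=NB+1$. Let $h_j$ be obtained from $h/2^j$ by rounding down every coefficient, including the constant term. On $[0,B]^N$ we have
$$h/2^j-G\le h_j\le h/2^j.$$

Suppose that $h\le2^{j+1}G$ on the current closure, so that $h_j\le2G$ there. For each $F=2G,2G-1,\dots,1$, the points of $Q$ with $h_j=F$ satisfy $h\ge1$. By (P1) and (P2), the bound on $h_j$ therefore drops by one every $r_0+1$ rounds. After $2G(r_0+1)$ rounds we have $h_j\le0$, and hence $h\le2^jG$.

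Apply this argument for $j=J,J-1,\dots,0$, and note that $h_0=h$. □

**Theorem 3.** *Let $n,u\ge2$ and $k\ge0$ be integers, and put $N=n+k$. There is a system of $2N$ inequalities in $x$ and $k$ auxiliary integer variables, with encoding size polynomial in $N$ and $\log u$, that has the following property. Appending it to any rational polytope $P\subseteq[-u,u]^n$ gives an extended formulation $Q$ such that:*

*(a) the projected rank of $Q$ is $O\big(n^{3n+1}N\log(nu)\big)\cdot u^{n/N}$;*

*(b) the Chvátal rank of $Q$ is $O\big(N^4\log(Nu)\big)\cdot u^{3n/N}$.*

*If $k\ge n\mu$, there is a second such system, for which:*

*(c) the projected rank is $O\big(n^2\mu N\log(nu)\big)\cdot u^{n/(N-n\mu)}$.*

*Proof.* Translate the box to $[0,2u]^n$, and choose $b$ with $2u<2^b\le4u$. Take $U$ and $\ell$ from Lemma 6, and put $B=2^\ell-1\le16u^{n/N}$. Define
$$Q=\{(x,w):x\in P,\ U(x,w)\in[0,B]^N\}.$$
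Every integer point of the box lifts to an integer solution of the appended system. By convexity, every point of the box lifts to a solution. So $Q$ is an extended formulation of $P$. By (P1), we may work in the coordinates $U(x,w)$, in which $Q\subseteq[0,B]^N$.

(a) By Cramer's rule, $P_I$ is described by inequalities $h\le0$ in which $h$ is integral affine and $h\le2^J$ on the box, with $J=O(n\log(nu))$. If $P_I=\emptyset$, we take $h=1$. For each such $h$, the polytope $P\cap\{h\ge1\}$ is integer-free, so it is empty after $n^{3n}$ rounds. By (P1), the same holds for $Q\cap\{h\ge1\}$. Now apply Lemma 7.

(b) Argue in the same way with the inequalities describing $Q_I$, for which $J=O(N\log(NB))$. Lemma 5 gives $r_0=O(N^2B^2)$, and Lemma 7 gives the bound.

(c) Put $w^0=x$ and introduce integer vectors $w^1,\dots,w^\mu$, each with $n$ coordinates. Define
$$z^t=w^t-2w^{t+1}\quad(0\le t<\mu),\qquad q=w^\mu.$$
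This change of variables is unimodular, and $x=2^\mu q+\sum_t2^tz^t$. Impose $0\le z^t\le1$ for all $t$. Every integral $x\in[0,2u]^n$ has an integer lift with $q\in[0,2u]^n$.

Encode $q$ by Lemma 6, using the remaining $k-n\mu$ auxiliary variables. In suitable unimodular coordinates, the resulting extended formulation lies in $[0,B]^N$ with $B\le16u^{n/(N-n\mu)}$. We now argue as in (a). This time Lemma 4 and (P1) allow us to take $r_0=n+n\mu$. □

The bounds on projected rank extend to unbounded polyhedra $P=\{x\ge0:Ax\le b\}$ with integer data, at the cost of $n$ more integer variables. Let $\Delta$ be the largest absolute value of a subdeterminant of $[A\ b]$. By Theorem 1 of Cornuéjols and Patil (2024), it suffices to encode $P\cap[0,(n+1)\Delta]^n$ and then add the recession cone.

**Corollary 1.** *Let $n\to\infty$.*

*(i) Suppose that $\log u\ge n^2$. Uniformly in $k$, every rational polytope in $[-u,u]^n$ has an extended formulation with $k$ auxiliary integer variables, $2(n+k)$ new inequalities, and projected rank at most*
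$$(n+k)^{O(1)}\,(\log u)\;u^{(1+o(1))n/(n+k)}.$$
*Every formulation of $P_{n,u}$ with $k$ auxiliary integer variables and size $s\le2^{n^{1/7}}$ has projected rank at least $u^{(1-o(1))n/(n+k)}/(8sn)$.*

*(ii) Suppose that $\log^2n\le\log u\le n^{O(1)}$. Every rational polytope in $[-u,u]^n$ has a compact extended formulation of Chvátal rank $n^{O(1)}$ with $O(n\log u/\log n)$ auxiliary integer variables. Formulations of $P_{n,u}$ whose size and projected rank are both $n^{O(1)}$ must have $\Omega(n\log u/\log n)$ auxiliary integer variables.*

*Proof.* (i) If $k\ge n\log^2n$, use Theorem 3(c) and note that $n\mu=o(k)$. Otherwise use Theorem 3(a). In this case $\log u^{n/(n+k)}\ge n^2/(1+\log^2n)$, so the factor $n^{3n+1}$ is absorbed by the $o(1)$ term. The lower bound is Theorem 2.

(ii) For $k=\lceil n\log u/\log n\rceil$ we have $u^{n/(n+k)}\le n$ and $n+k=n^{O(1)}$. The upper bound then follows from Theorem 3(b).

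For the lower bound, Theorem 2 gives $u^{(1-o(1))n/(n+k)}\le n^{O(1)}$, so $n+k=\Omega(n\log u/\log n)$. Since $\log u/\log n\to\infty$, the same bound holds for $k$. □
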